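# Robustly Undecidable Dynamics in Autobidding Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autobidders with return-over-spend constraints need not reach an equilibrium, but their long-run average welfare is at least half of the optimum. We ask whether anything more can be predicted. We study continuous-time dynamics in finite second-price markets with fixed values. No algorithm decides whether the dynamics converges from a given starting point, and none approximates its long-run welfare within a factor smaller than 2. The values in the hard instances need no fine tuning. Their behavior survives every small, time-invariant change of the value matrix, for almost every nearby starting point at which one designated bidder is truthful. In the same robust sense, there is a market whose time-averaged welfare and revenue oscillate forever between about half of the optimum and almost all of it. The main gadget is a counter made of three bidders, whose equilibrium attracts or repels depending on the order in which they update.

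## 1 Introduction

Advertisers commonly delegate their bidding to automated agents, which maximize value subject to a return-over-spend (ROS) constraint. Paes Leme, Piliouras, Schneider, Spendlove and Zuo (2024) modeled a market of such agents as a differential equation. Each agent raises her bids while her constraint is slack and lowers them while it is violated. They found periodic and quasi-periodic orbits. They also built Boolean gates and a clock, and hence a computer with finite memory. Anagnostides et al. (2026a) added chaos to this list and asked whether the dynamics faces complexity barriers.

**Average Viewpoint.** These results leave room for a useful theory of prediction, because advertisers and platforms care mostly about totals. Periodic and quasi-periodic orbits have time averages, and so do typical orbits of many chaotic systems. A computer with finite memory can be run until it repeats itself. Moreover, long-run welfare is at least half of the optimum on every orbit. This suggests the following question.

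> Does the long-run average welfare of an ROS system exist, and can it be predicted better than by the price-of-anarchy bound?

**Fine Tuning.** Values in an ad market are estimates, so a negative answer should not depend on their exact digits. The usual way to put unbounded memory in a bounded dynamical system is to store a tape in a real number and manipulate it by exact arithmetic. An arbitrarily small change in a coefficient can destroy such a simulation. We therefore ask the question on *open sets* of markets.

**Our Results and Techniques.** Both parts of the question have a negative answer. Theorem 3.1 turns any two-counter machine into a market and a starting point. If the machine halts, the dynamics converges and welfare is nearly optimal. Otherwise the dynamics does not converge and welfare is about half of the optimum. Thus convergence is undecidable, and 2 is the best approximation factor for long-run welfare that any algorithm can achieve, whatever its running time (Corollary 3.2). Theorem 3.3 gives a market whose time averages keep returning to both extremes.

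These behaviors persist when all values, including the zeros, are perturbed by an amount that does not depend on the machine. The multipliers stay bounded. The results concern continuous time and fixed values, and the perturbation is constant over time. They hold for almost every nearby starting point, subject to one designated bidder starting at multiplier 1. The number of bidders grows with the machine.

The proof has two main ideas. The first is a counter whose reference point needs no tuning. We take the three-bidder repressilator of Paes Leme et al. and let its bidders update one at a time. An equilibrium is fixed by each unilateral update, so it is fixed by every schedule of updates, whatever the values are. One schedule contracts towards it and another expands away from it. The logarithm of the distance to equilibrium is therefore a counter (Section 5.3).

The increments and decrements of this counter have unknown sizes and do not cancel. The second idea is that such imprecise counters are still universal, because their errors do not affect the height of a tower of exponentials (Section 4). The resulting simulation is extremely slow, which does not matter for undecidability.

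### 1.1 Other Related Work

**Autobidding.** The price of anarchy of 2 is due to Aggarwal et al. (2019). Gaitonde et al. (2023) and Lucier et al. (2024) extend it to dynamics that need not converge. Computing an equilibrium is PPAD-hard (Li and Tang, 2024), and the exact problem is FIXP-complete (Shimizu, 2026).

The closest hardness result is that of Anagnostides et al. (2026b). They show that approximating the best equilibrium's welfare within $2-\varepsilon$ is NP-hard, and obtain the factor $2e/(2e-1)-\varepsilon$ for the best responsive learning sequence. Those problems ask for a good outcome among many, while ours asks what a specified dynamics does. Like them, we attach a logic circuit to the standard tight example for the price of anarchy. We know of no earlier undecidability result for autobidding dynamics.

**Computation in Dynamical Systems.** Exact simulations of Turing machines go back to Moore (1990) and Asarin et al. (1995). Andrade et al. (2023) give one for replicator dynamics. Graça and Zhong (2023) obtain noncomputability that survives perturbations of the system, using an unbounded state space. Cotler and Rezchikov (2024) obtain robustness to the initial point for a fixed map of the disk. On compact domains, persistent noise tends to restore computability (Asarin and Bouajjani, 2001; Braverman et al., 2012), which is why we consider static perturbations. Divergent time averages are classical near heteroclinic cycles (Gaunersdorfer, 1992).

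Our NOR gate and reserve gadget adapt those of Paes Leme et al. and of Li and Tang. The control logic uses standard ideas from asynchronous circuits, namely handshakes (Muller and Bartky, 1959) and arbiters with a metastable state (Marino, 1981). That the order of updates can affect stability is familiar from asynchronous iteration (Chazan and Miranker, 1969).

## 2 Setting: ROS Systems with Fixed Values

A market is a matrix of values $v_{ij}\ge0$, with finitely many bidders $i$ and items $j$. ROS targets are normalized to 1. Bidder $i$ has a multiplier $m_i$ and bids $m_iv_{ij}$ on item $j$. Each item is sold in a second-price auction, so the price she faces is $p_{ij}(m)=\max_{h\ne i}m_hv_{hj}$.

**Autobidding Dynamics.** A *trajectory* is a locally absolutely continuous path $m(t)\in[1,\infty)^n$, together with measurable allocations $x_{ij}(t)$ that divide each item among its highest bidders, such that

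$$\frac{dm_i}{dt}=\sum_j x_{ij}(t)\,\bigl(v_{ij}-p_{ij}(m)\bigr)\quad\text{for almost every }t. \tag{1}$$

Away from ties this is the equation of Paes Leme et al. At a tie we allow any split, which includes the usual Filippov solutions. The set of allowed velocities is compact, convex, upper semicontinuous and of linear growth, and $dm_i/dt\ge0$ when $m_i\le1$. Hence trajectories exist for all time from every starting point (Filippov, 1988). Our results apply to all of them.

**Welfare.** Let $W=\sum_{ij}x_{ij}v_{ij}$, $\mathrm{Rev}=\sum_{ij}x_{ij}p_{ij}$ and $\mathrm{OPT}=\sum_j\max_iv_{ij}$. A bar denotes the average over $[0,T]$. We recall the standard guarantee.

**Lemma 2.1.** *Every trajectory satisfies $\mathrm{OPT}/2-O(1/T)\le\overline W(T)\le\mathrm{OPT}$. If it is bounded, then $\overline W(T)-\overline{\mathrm{Rev}}(T)\to0$.*

*Proof.* Each share of an item either goes to a bidder of highest value or is sold at a price at least that value. So $W+\mathrm{Rev}\ge\mathrm{OPT}$. Summing (1) gives $\overline W-\overline{\mathrm{Rev}}=\frac1T\sum_i(m_i(T)-m_i(0))\ge-O(1/T)$. ∎

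**Robustness.** An *instance* is a rational market $v$ and a rational starting point $m^0$, with a designated bidder $B$ for whom $m^0_B=1$. A *$\delta$-perturbation* is a market $\tilde v\ge0$ with $|\tilde v_{ij}-v_{ij}|\le\delta(1+v_{ij})$ for all $i,j$. A starting point is *admissible* if $\|m(0)-m^0\|_\infty\le\delta$ and $m_B(0)=1$.

A property holds *$\delta$-robustly* if, for every $\delta$-perturbation and Lebesgue-almost every admissible starting point, it holds for all trajectories. Welfare and OPT are measured in the perturbed market.

## 3 Long-Run Behavior of ROS Systems

A two-counter machine is a finite program that increments, decrements and zero-tests two nonnegative integers. It is undecidable whether such a machine halts when both counters start at zero (Minsky, 1967).

**Theorem 3.1.** *For every $\varepsilon>0$ there are $\delta>0$ and an algorithm that maps each two-counter machine $\mathcal C$ to an instance with $O(|\mathcal C|)$ bidders and items. The following hold $\delta$-robustly, and also for every trajectory of the instance itself.*

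1. *All multipliers stay below a constant that depends only on $\varepsilon$.*
2. *If $\mathcal C$ halts, then $m(t)$ converges and $\liminf_T\overline W(T)\ge(1-\varepsilon)\mathrm{OPT}$.*
3. *If $\mathcal C$ does not halt, then $m(t)$ does not converge and $\limsup_T\overline W(T)\le(\frac12+\varepsilon)\mathrm{OPT}$.*

**Corollary 3.2.** *No algorithm decides whether the trajectories of a given instance converge. For $r<2$, no algorithm maps every instance to a number $w$ with $w\le\liminf_T\overline W(T)\le rw$. The factor $r=2$ is achievable.*

*Proof.* Convergence would decide halting. So would the test $w>(\frac12+\varepsilon)\mathrm{OPT}$, once $(1-\varepsilon)/r>\frac12+\varepsilon$. For $r=2$, output $\mathrm{OPT}/2$ and apply Lemma 2.1. ∎

**Theorem 3.3.** *For every $\varepsilon>0$ there are $\delta>0$ and an instance for which, $\delta$-robustly, the multipliers are bounded and*

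$$\liminf_T\overline W(T)\le(\tfrac12+\varepsilon)\mathrm{OPT},\qquad \limsup_T\overline W(T)\ge(1-\varepsilon)\mathrm{OPT}.$$

*The same inequalities hold for revenue.*

By Lemma 2.1, the constants $\frac12$ and $1$ cannot be improved. The proofs go in three steps. Section 4 simulates counter machines by imprecise programs, Section 5 simulates imprecise programs by markets, and Section 6 connects the computation to welfare.

## 4 Computing with Imprecise Counters

An *imprecise program* is a finite program whose registers hold nonnegative reals. A register is *clear* if its content is at most 4, and all registers start clear. Besides jumps and halting, there are two instructions.

- $\mathsf{inc}(r)$ adds an amount in $[\frac12,2]$ to $r$.
- $\mathsf{dec}(r)$ either *fails* or *succeeds*, and the program branches on the outcome. Failure leaves $r$ unchanged and is allowed only if $r\le4$. Success subtracts an amount in $[\frac12,2]$ and is allowed only if $r\ge2$.

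An adversary makes all the choices that these rules leave open.

**Lemma 4.1.** *From a two-counter machine $\mathcal C$ one can compute an imprecise program with six registers and $O(|\mathcal C|)$ instructions. If $\mathcal C$ halts, every execution of the program halts. Otherwise none does.*

*Proof.* Repeating $\mathsf{dec}$ on a register of content $c$ until it fails gives between $(c-4)/2$ and $2c$ successes and leaves the register clear. We build two routines from this loop, using scratch registers $r_3,r_4,r_5$.

*Pouring.* To pour $r$ into a clear register, drain $r$ and increment the target 16 times per success. If $r$ had content $c\ge8$, the target ends in $[4(c-4),64c+4]\subseteq[2c,65c]$. We can also pour into two targets at once.

*Lifting.* To lift $r$, first increment $r_3$ 16 times, so that $r_3\in[8,36]$. Then drain $r$, and after each success pour $r_3$ into $r_4$ and back. Finally pour $r_3$ into $r$. If $r$ had content $c\ge8$, its new content $c'$ satisfies

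$$2^c= 8\cdot4^{(c-4)/2}\cdot2\le c'\le36\cdot65^{4c+1}\le2^{26c}.$$

The scratch registers end clear. Since the poured amounts grow geometrically, a lift executes $\Theta(c')$ instructions.

*Levels.* Let $K=2^{17}$, $L_0=32$, $R_0=160$, $L_{k+1}=2^{L_k}$ and $R_{k+1}=2^{KR_k}$. A register is at *level* $k$ if its content lies in $[L_k,R_k]$. The levels are well separated:

$$L_{k+1}\ge2KR_k. \tag{2}$$

This holds for $k=0$, and it implies $L_{k+2}\ge R_{k+1}^2\ge2KR_{k+1}$. Since $26\cdot65^2\le K$, a lift takes any content in $[L_k,65^2R_k]$ to level $k+1$. Incrementing a clear register 64 times puts it at level 0.

*Simulation.* We represent counter values $n_1,n_2$ by keeping $r_0$ at some level $\ell$ and $r_i$ at level $\ell+2n_i-1$, for $i=1,2$. We start with $\ell=1$. To increment $n_i$, lift $r_i$ twice. To decrement it, lift the other two registers twice.

The registers $r_i$ and $r_0$ are never at the same level, and $n_i=0$ exactly when $r_i$ is lower. To test this, pour $r_i$ into both $r_3$ and $r_5$, and pour $r_5$ back into $r_i$. Copy $r_0$ to $r_4$ in the same way. Now apply $\mathsf{dec}$ to $r_3$ and $r_4$ alternately.

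If the lower level is $k$, the lower copy allows at most $130R_k$ successes. The other copy allows at least $L_{k+1}-2>130R_k+1$, by (2). So the first failure identifies the lower register. Finally, drain both copies and lift each of $r_0,r_1,r_2$. Copying multiplied contents by a factor between 1 and $65^2$, so this restores the representation with $\ell+1$ in place of $\ell$. ∎

## 5 Simulating Imprecise Programs

**Theorem 5.1.** *For every sufficiently small rational $\delta>0$, one can compute from each imprecise program $\Pi$ with at most six registers an instance with $O(|\Pi|)$ bidders and items, with the following properties. In every $\delta$-perturbation and from every admissible starting point, each trajectory carries out an execution of $\Pi$, except that a $\mathsf{dec}$ may remain unresolved forever. Moreover:*

*(a) $\delta$-robustly, every instruction is resolved, and the first $k$ instructions take time between $k$ and $2^{O(k)}$, with a constant that may depend on the starting point;*

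*(b) in the instance itself, every instruction is resolved.*

We use small constants $\zeta,\eta,\rho,\delta$, each chosen sufficiently small after the preceding ones. None depends on $\Pi$. Constants hidden in $O(\delta)$ may depend on the earlier choices, but not on $\Pi$.

Values that we do not list are zero. Every item will have two bidders with value at least $\eta$, and all multipliers will be bounded by a constant. A perturbed zero value therefore produces an $O(\delta)$ bid that affects no winner and no price, and we ignore such bids. When we say that a bidder always wins or always loses an item, the bids are strictly ordered near the ranges of multipliers that we prove invariant. The usual first-exit-time argument then justifies the statement.

### 5.1 Reserves and Gates

We implement reserve prices with two auxiliary bidders $A$ and $B$. Their values on two auxiliary items are $(M,2M)$ and $(M,M/2)$. On each item that should have reserve $R$, bidder $A$ has value $R/2$. We take $M$ to be 40 times the sum of these values $R/2$, and set $m^0_A=2+20\delta$ and $m^0_B=1$. Proofs missing from this section are in Appendix A.

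**Lemma 5.2.** *We have $m_B\equiv1$ and $m_A=2+O(\delta)$. After time $O(\delta)$, $m_A$ is exactly constant.*

This is the only place where the condition $m_B(0)=1$ is used.

A *gate* is a bidder $g$ with a set $\mathrm{In}(g)$ of input gates. Some gates come in pairs of *rivals* $g,g^*$. We write $z_g=m_g-2$. Each gate has the following items.

| Item | Values | Reserve | Utility of $g$ when she wins |
|---|---|---|---|
| input | $g$: 10, each input: 1 | none | $8-\max_{k\in \mathrm{In}(g)}z_k$ |
| floor | $g$: $15/2$ | 15 | $-15/2$ |
| ceiling | $g$: 1 | 3 | $-2$ |
| rival (if any) | $g$: 8, $g^*$: 4 | none | $-4z_{g^*}$ |

Gate $g$ always wins her input and rival items. She wins the floor item above a position $z_g=O(\delta)$, her *floor*. She wins the ceiling item above a position $1+O(\delta)$, her *ceiling*. Between these positions her velocity is the *drive*

$$f_g=\tfrac12-\max_{k\in\mathrm{In}(g)}z_k-4z_{g^*}+e_g,\qquad |e_g|\le\zeta. \tag{3}$$

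The rival term is omitted if there is no rival. The error $e_g$ collects the perturbation and the small utilities introduced in Sections 5.3 and 5.4.

Her velocity is positive below the floor and negative above the ceiling. Whatever the tie-breaking, she therefore stays between them. Almost everywhere, her velocity is $\max(f_g,0)$ at the floor and $\min(f_g,0)$ at the ceiling.

A *configuration* $\sigma$ declares each gate on or off. A gate is *excited* if her value differs from the NOR of her inputs and her rival. A gate is *at rest* if she is at her floor when off, or at her ceiling when on.

### 5.2 The Control Network

Each register will have three items. Each such item has a *chain* of four gates $c_1,c_2,c_3,c_4$, where the only input of $c_{l+1}$ is $c_l$. An idle chain has configuration $(1,0,1,0)$.

We expand $\Pi$ into a directed graph of *states*, using two pieces.

- A *call* to a register item is a path of four new states $q_1\to q_2\to q_3\to q_4$.
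- A *test* of a register is a state $q$ with two new successors $u$ and $w$, which are rivals.

An $\mathsf{inc}$ is a fixed sequence of calls. A $\mathsf{dec}$ is a test, in which $w$ means failure, and $u$ means success and is followed by another fixed sequence of calls. Section 5.3 specifies the two sequences.

We insert plain states with one successor at the start, before each test, and wherever needed to ensure that the underlying undirected graph has no cycle of length at most three. The halting state has no successor.

Each state is a gate. Her inputs are all other states except her predecessors and her rival, with the following changes for each call. The state $q_2$ is an input of the chain gate $c_1$. The gate $c_4$ replaces $q_2$ as an input of $q_1$, and $c_4$ is added as an input of $q_4$.

Initially only the start state is on and all chains are idle. Consider what happens when excited gates are flipped one at a time. On an ordinary edge $q\to q'$, first $q'$ turns on and then $q$ turns off. No third state is excited in between, since the graph has no triangles. In a call, starting with only $q_1$ on, the flips are

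$$q_2{\uparrow}\ \ c_1{\downarrow}\ \ c_2{\uparrow}\ \ c_3{\downarrow}\ \ c_4{\uparrow}\ \ q_1{\downarrow}\ \ q_3{\uparrow}\ \ q_2{\downarrow}\ \ c_1{\uparrow}\ \ c_2{\downarrow}\ \ c_3{\uparrow}\ \ c_4{\downarrow}\ \ q_4{\uparrow}\ \ q_3{\downarrow}. \tag{4}$$

Exactly one gate is excited at each step, with two exceptions. When the halting state is the only state on, none is excited. When a test state is the only state on, both rivals are excited, and flipping either one removes the other's excitation.

The market is in the *snapshot* $(\sigma,g)$ if all gates but $g$ are at rest, and $g$ is excited and has made a third of her trip. That is, $z_g=\frac13$ if she is off and $z_g=\frac23$ if she is on. A snapshot determines the multiplier of every gate exactly. In $m^0$ we put each gate at $z=0$ or $z=1$ according to the initial configuration.

**Lemma 5.3.** *From an admissible starting point, the market reaches a snapshot of the initial configuration. Suppose that it is in a snapshot $(\sigma,g)$ of a run described above, and let $\sigma'$ be $\sigma$ with $g$ flipped. Then $g$ completes her trip at speed $\frac12+O(\zeta)$, and the following hold.*

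1. *If $\sigma'$ has no excited gate, no other gate moves.*
2. *If $\sigma'$ has one excited gate $g'$, the market reaches $(\sigma',g')$ after time $\frac32+O(\zeta)$. Only $g$ and $g'$ move in the meantime.*
3. *If $\sigma'$ has two excited rivals, only they and $g$ move until one of the rivals reaches $z=\frac13$.*

We call the third case a *race*.

### 5.3 A Counter from a Repressilator

A register consists of three bidders with multipliers $\mu=(\mu_1,\mu_2,\mu_3)$ and three items, with indices modulo 3. The values for item $i$ are as follows.

| Bidder $i$ | Bidder $i-1$ | Gates $c_2,c_3$ of the item's chain |
|---|---|---|
| $\eta\alpha$, with $\alpha=39/16$ | $\eta\beta$, with $\beta=247/112$ | $\eta$ each |

We keep $\mu$ in a small box around $\mu^\circ=\frac{14}{13}(1,1,1)$. At that point, in units of $\eta$, bidder $i$ bids $21/8$ and bidder $i-1$ bids $19/8$. The two gates bid between 2 and 3, and the item contributes $O(\eta)$ to their errors in (3).

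Normally one of the gates outbids bidder $i$, who then wins nothing and is exactly frozen. During a call, the flips $c_2{\downarrow}\,c_3{\uparrow}$ open a short window in which she wins.

**Lemma 5.4.** *A call to item $i$ changes no register multiplier other than $\mu_i$. It moves $\mu_i$ by $O(\eta)$, to the nearby solution $\mu_i'$ of*

$$\mu_i'-\mu_i=\eta\Bigl[(\alpha-y)\tau(y)+r_\downarrow\!\int_y^{\alpha\mu_i}\!(\alpha-p)\,dp+r_\uparrow\!\int_y^{\alpha\mu_i'}\!(\alpha-p)\,dp\Bigr],\quad y=\beta\mu_{i-1}. \tag{5}$$

*In the unperturbed market, $r_\downarrow=r_\uparrow=2$ and $\tau(y)=4y-\frac{17}2$. A perturbation changes $\alpha,\beta,r_\downarrow,r_\uparrow$ and the coefficients of the affine function $\tau$ by $O(\delta)$. They are the same for all calls to this item.*

Write the effect of a call as $\Psi_i(\mu)=\mu+\eta F_i(\mu)\mathbf e_i$. By the implicit function theorem, $F_i$ is smooth jointly in $\mu$, $\eta$ and the coefficients. For small $\eta$, the map $\Psi_i$ is injective on the box and has Jacobian determinant at least $\frac12$.

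**Lemma 5.5.** *For suitable constants, there are a vector $\nu$ with $\nu_1=1$, a cone $\mathcal K=\{\xi:\xi_1>0,\ \|\xi/\xi_1-\nu\|\le\kappa\}$, and two fixed words $\mathrm{INC}$ and $\mathrm{DEC}$ in $\Psi_1,\Psi_2,\Psi_3$ with the following properties in every $\delta$-perturbation.*

*The three maps have a common fixed point $\mu^*$, within $O(\delta)$ of its unperturbed position. If $\xi=\mu-\mu^*$ lies in $\mathcal K$ and $\xi_1\le8\rho$, then both words keep $\xi$ in $\mathcal K$. The word $\mathrm{INC}$ multiplies $\xi_1$ by a factor in $[\frac14,2^{-1/2}]$, and $\mathrm{DEC}$ multiplies it by a factor in $[2^{1/2},4]$. Between calls, $\mu$ stays within $O(\rho)$ of $\mu^*$.*

*Proof.* At $\eta=0$ in the unperturbed market,

$$F_i=(\alpha-y)\bigl(4y-\tfrac{17}2\bigr)+4\int_y^{\alpha\mu_i}(\alpha-p)\,dp.$$

At $\mu^\circ$ we have $y=19/8$ and $\alpha\mu_i=21/8$, so $F_i=\frac1{16}-\frac1{16}=0$. The derivatives there are

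$$\frac{\partial F_i}{\partial\mu_i}=-\frac{3\alpha}4=:-a,\qquad \frac{\partial F_i}{\partial\mu_{i-1}}=-\beta=-aG,\qquad G=\frac{76}{63}.$$

The Jacobian of $(F_1,F_2,F_3)$ has determinant $-a^3(1+G^3)\ne0$. So for all small $\eta$ and $\delta$ the three functions have a common zero $\mu^*$, which depends smoothly on the coefficients. This is the common fixed point.

Let $N(s)=\lceil s/(a\eta)\rceil$. In the unperturbed market, $D\Psi_i(\mu^*)^{N(s)}$ converges as $\eta\to0$ to the linear map that changes only $\xi_i$, by

$$\xi_i\mapsto e^{-s}\xi_i-G(1-e^{-s})\,\xi_{i-1}.$$

Consider the word $T_s=\Psi_3^{N(S)}\circ\Psi_2^{N(S)}\circ\Psi_1^{N(s)}$. Letting $\eta\to0$ and then $S\to\infty$, its derivative at $\mu^*$ converges to

$$\xi\mapsto\bigl(e^{-s}\xi_1-G(1-e^{-s})\xi_3\bigr)\,\nu,\qquad \nu=(1,-G,G^2).$$

This rank-one map multiplies $\nu$ by $\lambda(s)=e^{-s}-G^3(1-e^{-s})$, which decreases from $1$ to $-G^3<-\sqrt2$. Choose $s_1,s_2$ with $\lambda(s_1)=\frac12$ and $\lambda(s_2)=-\sqrt2$. Put $\mathrm{INC}=T_{s_1}$ and $\mathrm{DEC}=T_{s_2}\circ T_{s_2}$. Their limiting derivatives multiply $\nu$ by $\frac12$ and by $2$.

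Choose $\kappa$ so small that these limiting maps send the compact section $\mathcal K\cap\{\xi_1=1\}$ to multiples of $\nu$ with factors in $[0.4,0.6]$ and $[1.5,3]$, respectively. The required conclusions then hold strictly on this section. They therefore hold for the true derivatives when $S$ is large, $\eta$ is small and $\delta$ is small.

Now fix $S$ and $\eta$. Both words have fixed length, fix $\mu^*$, and have uniformly bounded second derivatives. Thus the conclusions pass to the nonlinear maps when $\rho$ is small. The last assertion follows because each $\Psi_i$ is Lipschitz and fixes $\mu^*$. ∎

The *content* of the register is

$$c=\log_2(8\rho/\xi_1). \tag{6}$$

By Lemma 5.5, $\mathrm{INC}$ adds an amount in $[\frac12,2]$ and $\mathrm{DEC}$ subtracts such an amount, provided $c\ge0$ beforehand. These are the sequences of calls used in Section 5.2. We start each register at a rational point very close to $\mu^*+\rho\nu$. For small $\delta$, every admissible starting point then has $\xi\in\mathcal K$ and $c\in[2,4]$.

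### 5.4 Tests

Choose a rational $\theta$ such that $|\theta-\mu_1^*-\rho|\le\rho/10$ in all $\delta$-perturbations. For each test of a register, add an item of value $\theta$ to the rival $u$ and of value 1 to the register's first bidder. Gate $u$ always wins it. This adds a bias $\theta-\mu_1=O(\eta)$ to her error in (3), and has no effect on the register. Registers are frozen during races.

**Lemma 5.6.** *Consider a race at a given test.*

*(a) If it ends, the market is in a snapshot in which the winner is the moving gate. Gate $u$ can win only if $\theta-\mu_1>-\rho/4$, and $w$ only if $\theta-\mu_1<\rho/4$.*

*(b) For $T\ge4$, the values of $\mu_1$ for which it can last longer than $T$ lie in an interval of length $1/(T-3)$. The interval depends only on the market, the test and $T$.*

*(c) In the unperturbed market, it can last forever only if $\mu_1=\theta$.*

### 5.5 Combining the Gadgets

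*Proof of Theorem 5.1.* By Lemmas 5.3 and 5.6(a), the states that are on follow a path in the control graph. A test succeeds only if $\xi_1\le2\rho$, which means $c\ge2$. It fails only if $\xi_1\ge\rho/2$, which means $c\le4$. Hence contents stay nonnegative, Lemma 5.5 always applies, and the contents (6) form a legal execution of $\Pi$. Apart from races, each instruction takes time between 1 and a constant.

(a) Fix the perturbed market, and let $\omega$ be the initial vector of all register multipliers. There are at most $2^k$ possible sequences of outcomes for the tests before the $k$-th instruction. For each sequence, the register multipliers at that instruction are an injective function of $\omega$ with Jacobian determinant at least $C^{-k}$, for a constant $C\ge1$.

By Lemma 5.6(b), the set of $\omega$ for which the $k$-th instruction can contain a race longer than $T$ has outer measure $O((2C)^k/T)$. Letting $T\to\infty$ shows that for almost every $\omega$ all races end. Taking $T=(4C)^k$ and applying the Borel–Cantelli lemma gives the time bound.

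(b) Choose an even integer $D$ such that $\eta,\alpha,\beta$ and the initial register multipliers lie in $\mathbb Z[1/D]$, and $\eta\alpha^2$ is a unit of this ring. In the unperturbed market, (5) is a quadratic equation for $\mu_i'$ with leading coefficient $\eta\alpha^2$. Its other coefficients are polynomials in $\mu_i,\mu_{i-1}$ over $\mathbb Z[1/D]$.

By induction, the register multipliers between calls are integral over $\mathbb Z[1/D]$. A rational number with this property lies in $\mathbb Z[1/D]$. Since $\theta$ does not appear in (5), we may choose it outside this ring. Then $\mu_1\ne\theta$ at every test, and Lemma 5.6(c) applies.

The construction uses finitely many rational constants and two fixed words, so it is computable from $\Pi$. ∎

## 6 From Computation to Welfare

Fix a small rational $\gamma>0$ before choosing $\delta$, and *mark* a nonempty set of states. Add an output gate $o$ whose inputs are the marked states. Her ceiling item has reserve $1/\gamma-1$ instead of 3, and her two reserves are counted in the choice of $M$. Add two bidders $P,Q$ and two items:

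| | $P$ | $Q$ | $o$ |
|---|---|---|---|
| Item I | $\Lambda$ | 0 | $\gamma\Lambda$ |
| Item II | $\gamma\Lambda$ | $\Lambda$ | 0 |

Take $\Lambda$ so large that all other items together contribute at most $\gamma\Lambda$ to OPT in every perturbation. Set $m^0_o=2$, $m^0_P=1+1/\gamma$ and $m^0_Q=1+\gamma$. These additions do not affect the simulation.

**Lemma 6.1.** *The multipliers $m_P$ and $m_Q$ converge and stay below $2/\gamma$. Moreover,*

$$\frac{\overline W(T)}{\mathrm{OPT}}=\frac{1+\gamma\,\overline{m_o}(T)}2+O(\gamma)+O(1/T),$$

*where the constant in $O(\gamma)$ is absolute.*

*Proof.* Let $b_P,b_Q$ be the bids on item II, and let $V$ be the perturbed value of $Q$ for it. Initially both bids are $(1+\gamma+O(\delta))\Lambda$. While $b_P\ge V$, bidder $P$ wins item I. Her utility from it is $(1-\gamma m_o+O(\delta))\Lambda$, where $1-\gamma m_o\in[\gamma,1-2\gamma]$ up to $O(\delta)$.

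If $b_P<b_Q$, her total utility is therefore at least $\gamma\Lambda/2$. If $b_P>b_Q$, it is at most $-\gamma\Lambda/2$, because $b_Q\ge V$. So $b_P$ never falls below $V$. It follows that $Q$ never has positive utility, and $m_Q$ is nonincreasing. The gap $b_P-b_Q$ reaches zero in finite time and stays there. Both bids converge and remain in $[V,(1+2\gamma)\Lambda]$.

Let $\chi(t)$ be the share of item II that goes to $P$. Then

$$\frac1\Lambda\frac{dm_P}{dt}=1-\gamma m_o-\chi+O(\gamma),\qquad \frac W\Lambda=2-\chi+O(\gamma),\qquad \frac{\mathrm{OPT}}\Lambda=2+O(\gamma).$$

Eliminate $\chi$, average over time, and use that $m_P$ is bounded. ∎

Between consecutive snapshots, some state is on in both configurations, and this state has $z\ge\frac23$. Every state that is off in both has $z\le\frac13$. Thus, while the program runs through marked states, the drive of $o$ is at most $-\frac17$. She reaches her floor within time $O(1/\gamma)$ and stays there. While it runs through unmarked states, she similarly reaches her ceiling. In Lemma 6.1, these two positions give the ratios $\frac12+O(\gamma)$ and $1-O(\gamma)$.

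*Proof of Theorem 3.1.* Apply Theorem 5.1 to the program of Lemma 4.1. Mark every state except the halting state, and take $\gamma$ small relative to $\varepsilon$. All multipliers stay below $2/\gamma$.

If $\mathcal C$ halts, the gates and registers eventually stop moving, with $o$ at her ceiling. Lemmas 5.2 and 6.1 give convergence and the welfare bound. If $\mathcal C$ does not halt, some gate travels between her floor and ceiling infinitely often, so $m(t)$ does not converge. Gate $o$ eventually stays at her floor, and Lemma 6.1 gives the other bound. ∎

*Proof of Theorem 3.3.* Use a program that puts a register at level 0 and then alternates forever between two phases. Each phase lifts the register twice. Mark the states of the first phase only.

Suppose that a phase begins with content $c$. The number of instructions executed so far is $O(c)$. By Theorem 5.1(a), the elapsed time is $2^{O(c)}$. The new phase ends with content at least $2^{2^c}$, so it lasts at least $(2^{2^c}-4)/2$ time units.

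Each phase therefore occupies a fraction of the total elapsed time that tends to 1. At the ends of the phases, $\overline{m_o}$ approaches the floor and the ceiling alternately. Lemma 6.1 gives the claim for welfare, and Lemma 2.1 transfers it to revenue. ∎

## A Missing Proofs from Section 5

### A.1 Proof of Lemma 5.2

Work near $(m_A,m_B)=(2,1)$. When $A$ wins a reserve item, she pays at most her bid, so her total utility from these items is at most $M/10$ in absolute value. She always wins the second auxiliary item, gaining about $M/2$. Winning the first would add about $-M$.

Let $\Delta$ be her bid minus the bid of $B$ on the first item. Initially $\Delta>0$. When $\Delta>0$, bidder $B$ wins nothing and $dm_A/dt\le-M/4$. When $\Delta<0$, we have $dm_A/dt\ge M/4$, while the utility of $B$ is close to zero relative to $M$. So $\Delta$ increases in that case.

Hence $\Delta$ reaches zero in time $O(\delta)$ and stays there. On the tie, the velocity of $B$ is a bounded multiple of $1-m_B$. Since $m_B(0)=1$, we get $m_B\equiv1$, and the tie then fixes $m_A$. ∎

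### A.2 Proof of Lemma 5.3

Suppose that the market is in $(\sigma,g)$. We argue for as long as the gates excited in $\sigma'$ have made at most a third of their trips.

*Other gates stay at rest.* Let $k\ne g$ be a gate that is excited in neither $\sigma$ nor $\sigma'$. If $k$ is off, she has an input or rival other than $g$ that is on. That gate has $z\ge\frac23$, so $f_k\le-\frac16+O(\zeta)$.

If $k$ is on, all her inputs are off and differ from $g$, so they have $z\le\frac13$. Her rival, if she has one, is at her floor. Thus $f_k\ge\frac16-O(\zeta)$. In both cases the drive holds $k$ in place.

The only remaining gate is the rival of a rising $g$. Her drive is at most $\frac12-\frac43+O(\zeta)<0$, so she also stays in place.

*The motion of $g$.* The rival of $g$, if any, is at her floor. If $g$ rises, her inputs are all off. Any gate that she excites is on, so it is not among them. Her inputs therefore remain at their floors, and $f_g=\frac12+O(\zeta)$.

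If $g$ falls, she has an input that is on. Any gate that she excites is off, so this input remains at its ceiling, and $f_g=-\frac12+O(\zeta)$. This proves the claim about $g$, and cases 1 and 3.

*The motion of $g'$.* In case 2, all inputs of $g'$ other than $g$ are at their floors, and so is her rival, if any. Hence $f_{g'}=\frac12-z_g+O(\zeta)$. She starts moving when $z_g=\frac12+O(\zeta)$, and has traveled $\frac14+O(\zeta)$ when $g$ comes to rest. This is less than $\frac13$. She then continues at speed $\frac12+O(\zeta)$ to the next snapshot. The elapsed time is $\frac43+\frac16+O(\zeta)$.

*The start.* Initially each gate is within $O(\delta)$ of her resting position, and the reserves settle in time $O(\delta)$. The same drive estimates bring every unexcited gate to rest in time $O(\delta)$. The excited gate then proceeds to the first snapshot. ∎

### A.3 Proof of Lemma 5.4

Measure bids in units of $\eta$. By (4) and Lemma 5.3, one of $c_2,c_3$ has $z\ge\frac23$ at all times, except during the flips $c_2{\downarrow}\,c_3{\uparrow}$. Since $2+\frac23>\frac{21}8$, bidder $i$ is outbid outside those flips. She wins no other item.

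The window opens when the bid of $c_2$ falls to $\alpha\mu_i$, which happens before $c_3$ starts moving. While the window is open, neither gate wins the item and $c_1$ is at her ceiling. Up to a shift in time, the motion of $c_2$ and $c_3$ therefore depends only on their own input, floor and ceiling items and those of $c_1$. It is the same in every call.

In the unperturbed market, choose the origin of time so that $z_{c_2}=\frac23-\frac t2$ until $t=\frac43$. Gate $c_3$ starts moving at $t=\frac13$ and reaches $\frac14$ at $t=\frac43$. After that, $z_{c_3}=\frac14+\frac12(t-\frac43)$. For $p\in[2.3,2.65]$, both gates thus bid below $p$ during an interval of length $\tau(p)=4p-\frac{17}2$. Both cross that range of bids at constant speed $\frac12$. A perturbation changes these constant speeds and the coefficients of $\tau$ by $O(\delta)$.

The bid of $i$ moves at speed $O(\eta)$, so the window opens and closes exactly once. Her price first falls linearly from $\alpha\mu_i$ to $y$. It then equals $y$ for time $\tau(y)$, and finally rises linearly until it meets her new bid $\alpha\mu_i'$. Integrating (1) over these three periods gives (5), with $r_\downarrow,r_\uparrow$ the reciprocals of the two speeds. ∎

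### A.4 Proof of Lemma 5.6

Start time at the snapshot in which the predecessor $g$ of the test state is falling. She is a plain state, so her motion does not depend on the registers. She comes to rest at time $\frac43+O(\delta)$.

Let $h_u,h_w\ge0$ be the heights of the rivals above their floors. Their drives have the form

$$f_u=\varphi_u(t)-a_uh_w-a_0\mu_1,\qquad f_w=\varphi_w(t)-a_wh_u.$$

Here $a_u,a_w=4+O(\delta)$ and $a_0=1+O(\delta)$. The functions $\varphi_w=\frac12-z_g+O(\delta)$ and $\varphi_u=\varphi_w+\theta+O(\delta)$ do not depend on the registers, and are constant for $t\ge2$. In the unperturbed market all the $O(\delta)$ terms vanish.

(a) Until $g$ comes to rest, each height is at most $\frac14+O(\zeta)$. Consider the first time at which $h_u+h_w=0.3$. If both heights were positive there, their sum would have derivative at most $1-1.2+O(\zeta)<0$ nearby, which is impossible.

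So one rival is at her floor and the other has height $0.3$. In particular, $g$ is already at rest. The first rival has negative drive and stays at her floor, while the second rises to $z=\frac13$. This is a snapshot.

Let $d=h_u-h_w$, and suppose that $\theta-\mu_1\ge\rho/4$. Whenever $d<0$ we have $h_w>0$, so

$$\dot d\ge f_u-f_w=4d+\theta-\mu_1+O(\delta).$$

This is positive for $d$ slightly negative. As $d(0)=0$, we get $d\ge0$ throughout, and $w$ cannot win. The other claim is symmetric.

(b) Suppose that at some time $t\ge2$ one rival is at her floor with nonpositive drive. The other then rises at speed $\frac12+O(\zeta)$, which keeps the first in place. The race ends within one more unit of time. Consequently, in a race longer than $T$ we have $\dot h_u=f_u$ and $\dot h_w=f_w$ almost everywhere on $[2,T-1]$.

Take two such races, with register values $\hat\mu_1<\mu_1$, and let

$$E=(h_u-\hat h_u)^++(\hat h_w-h_w)^+.$$

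A rival's velocity is always at least her drive, with equality above the floor. This gives $\dot E\le9E$. Since $E(0)=0$, we have $\hat h_u\ge h_u$ and $\hat h_w\le h_w$ throughout. On $[2,T-1]$ it follows that

$$\frac d{dt}(\hat h_u-h_u)=a_0(\mu_1-\hat\mu_1)+a_u(h_w-\hat h_w)\ge a_0(\mu_1-\hat\mu_1).$$

The difference $\hat h_u-h_u$ stays in $[0,\frac12]$, so $\mu_1-\hat\mu_1\le1/(T-3)$.

(c) Suppose that $\mu_1<\theta$ in the unperturbed market. The argument in (a) gives $d\ge0$. If the race lasted forever, the first paragraph of (b) would give $\dot d=4d+\theta-\mu_1$ for $t\ge2$, and $d$ would be unbounded. The case $\mu_1>\theta$ is symmetric. ∎
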